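# Learning mildly context-sensitive grammars from unparsed sentences in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural languages have discontinuous constituents, and linear context-free rewriting systems (LCFRS) are the standard model for them. Whether a broad class of probabilistic LCFRS can be learned efficiently from sentences alone has remained open. Existing estimators are either heuristic or only asymptotically consistent, and spectral methods for context-free grammars generally need the parse trees. We give an algorithm with polynomial time and sample complexity for binary LCFRS of any fixed fan-out $\varphi$. From sentences of at most $3\varphi$ words, it recovers the joint distribution of sentences and their hidden discontinuous trees, up to any prescribed sentence length. It requires two rank conditions on the rules that produce words. The grammar may be recursive, ambiguous and ill-nested, and the rules that produce only nonterminals are arbitrary. With $k$ nonterminals of each fan-out and at least $200\varphi^2k$ words, every grammar meets the conditions with high probability after an inverse-polynomial random perturbation. If each nonterminal has an anchor rule, the labels are recovered as well.

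**Keywords:** grammar induction; discontinuous constituents; method of moments; slice rank; smoothed analysis

## 1. Introduction

A language learner sees sentences but not their syntactic structure. That structure is not always context-free: in cross-serial constructions, one constituent occupies several separated parts of a sentence [1]. Such constructions are modeled by linear context-free rewriting systems [2], also called multiple context-free grammars [3]. A nonterminal of *fan-out* $p$ generates $p$ strings at once, and its parent interleaves them with the strings of its sibling.

Efficient learning needs some assumption, because even probabilistic automata can encode noisy parity [4]. For hidden Markov models, rank conditions suffice [5, 6]. They also suffice for probabilistic context-free grammars (PCFGs) when each sentence comes with its unlabeled tree [7]. Without the trees, every observable moment is a sum over topologies. Hsu, Kakade and Liang [8] separated these sums for restricted models, such as PCFGs whose two children are conditionally independent and identically distributed. They left open the gap between identifiability and explicit algorithms. Later work includes a matrix completion relaxation [9], a consistent estimator for anchored PCFGs with restricted ambiguity [10], and a moment method for uniform-depth grammars with observed root labels [11].

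Less is known beyond the context-free case. Multiple context-free languages can be identified in the limit under substitutability [12], or with a supplied finite observation [13]. These results concern the set of sentences rather than a distribution over trees. The closest work is that of Clark [14], who gives a consistent estimator for a structurally restricted class of well-nested probabilistic grammars. Yang, Levy and Kim [15] train grammars of fan-out two by gradient methods, without a guarantee. We know of no polynomial time and sample bound for recovering discontinuous trees from sentences under rank conditions or in smoothed analysis, even at fan-out two.

We make four contributions.

- **Identifiability.** Under two rank conditions, sentences of at most $3\varphi$ words determine the joint law of all sentences and their trees.
- **Recovery algorithm.** We learn this law in polynomial time, for every fixed fan-out. We need no anchors, no bound on ambiguity and no well-nestedness.
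- **Smoothed guarantee.** The conditions hold for a randomly perturbed grammar once the vocabulary is a constant factor larger than the set of nonterminals.
- **Label recovery.** With anchor rules, a vertex hunting step also recovers the labeled trees.

Section 2 defines the model, Section 3 describes the algorithm, and Section 4 states the guarantees. Section 5 discusses their limits. All proofs are in the appendices.

***Notations.*** We write $[n]=\{1,\dots,n\}$ and $e_i$ for a standard basis vector. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\sigma_j$ is the $j$-th largest singular value. The integers $\varphi\ge2$ and $k\ge2$ are known, and $C$ denotes constants that depend only on $\varphi$. Running times count real arithmetic operations, singular value decompositions and Gaussian draws.

## 2. The model

A *block* of a set of positions is a maximal run of consecutive positions, and the *fan-out* of the set is its number of blocks. A *tree* on $[n]$, $n\ge2$, is a binary tree whose nodes are subsets of $[n]$ of fan-out at most $\varphi$. The root is $[n]$, the leaves are the singletons, and each internal node is the disjoint union of its two children.

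Let a node have children $I,J$ with $\min I<\min J$. Read the positions from $\min I$ to $\max(I\cup J)$, write 1, 2 or 0 according as the position lies in $I$, in $J$ or in neither, and merge adjacent equal symbols. The *shape* of the node is this string, together with a record of which children are leaves and whether the node is the root.

**Definition 1.** A probabilistic LCFRS has a vocabulary $[d]$, a start symbol $S$, and $k$ nonterminals of each fan-out $1,\dots,\varphi$. Its rules have the form $A\to_\pi BD$, where $\pi$ is a shape.

- The symbol $A$ is $S$ if $\pi$ is a root shape. Otherwise it is a nonterminal with the fan-out of the parent.
- Each of $B,D$ is a word if that child is a leaf. Otherwise it is a nonterminal with the fan-out of that child.
- The probabilities of the rules with a given left side sum to one.

A derivation starts from $S$ and rewrites nonterminals independently. Complete derivations correspond bijectively to labeled trees. Let $P(w,T)$ be the probability of the sentence $w$ and the unlabeled tree $T$. The learner sees only independent copies of $w$. Our algorithm ignores the content of long sentences, so a nonterminating derivation can simply be counted as long.

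This is the binary form used in discontinuous parsing [15]. It includes several familiar models.

- Using only nonterminals of fan-out one gives PCFGs.
- Using only the shape 12 with a word on the left, plus rules that end the derivation, gives probabilistic automata.
- Shapes such as 1212 produce crossing constituents, which well-nested grammars exclude.

The rules of shape $\pi$ define a bilinear map $\mu_\pi$, where $\mu_\pi(e_B,e_D)_A$ is the probability of $A\to_\pi BD$. There are three kinds.

1. **Pair rules** have two word children. Below the root they are $X_1(x,y)\in\mathbb R^k$ for adjacent positions and $X_2(x,y)\in\mathbb R^k$ for separated positions.
2. **Attachments** have one word child. We write them as matrices $L_\pi(x)$, linear in $x\in\mathbb R^d$, that act on the other child. Below the root, an attachment is an *opening* if it raises the fan-out by one and a *closing* if it lowers it by one. It may also leave the fan-out unchanged. The root attachments are three row vectors: $a(x)$ for a last word, $b(x)$ for a first word, and $c(x)$ for an interior word.
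3. **Branching rules** have two nonterminal children.

### 2.1 Identifiability

Given vectors $x_i\in\mathbb R^d$ at the leaves of $T$, apply the maps $\mu_\pi$ from the bottom up. This gives each node a *value*, and we write $f_T(x_1,\dots,x_n)$ for the value of the root. Then $P(w,T)=f_T(e_{w_1},\dots,e_{w_n})$.

A *weighted grammar* allows arbitrary real maps $\mu_\pi$. A *change of basis* multiplies all nonterminal values of fan-out $p$ by an invertible matrix $G_p$ and transforms the maps accordingly. It leaves every $f_T$ unchanged. We recover the rules up to such a change under two conditions, with a parameter $0<\gamma\le1$.

- **(I1)** Let $\pi$ range over the openings, closings and root attachments. For all matrices $Z_\pi$ of rank at most two, the linear form $x\mapsto\sum_\pi\langle Z_\pi,L_\pi(x)\rangle$ has norm at least $\gamma(\sum_\pi\|Z_\pi\|_F^2)^{1/2}$.
- **(I2)** For $h=1,2$ and every unit $\lambda\in\mathbb R^k$, the $d\times d$ matrix $\lambda^\top X_h$ satisfies $\sigma_R(\lambda^\top X_h)\ge\gamma$, where $R=81\varphi^2k$.

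Condition (I1) says that words distinguish the different ways of attaching. Condition (I2) says that pairs of sibling words are rich compared with the number of nonterminals. Neither condition involves the branching rules.

**Proposition 1.** If two grammars satisfy (I1) and (I2) and give the same probability to every sentence of at most $3\varphi$ words, then they have the same $P(w,T)$ for all $w$ and $T$.

### 2.2 Perturbed grammars

We use smoothed analysis in the sense of [16]. Take any grammar and $0<\rho\le1$. Add an independent uniform variable on $[0,\rho]$ to the probability of every pair rule and attachment, including those of probability zero. Then renormalize.

**Proposition 2.** If $d\ge200\varphi^2k$, then with probability at least $1-\delta$ the perturbed grammar satisfies (I1) and (I2) with $\gamma=\delta\rho^2/d^{C}$.

**Remark 1.** Grammars often produce words through $t$ preterminals with an emission matrix $O\in\mathbb R^{d\times t}$. Summing out the preterminals gives a grammar as in Definition 1. If the conditions hold at the level of preterminals, they hold at the level of words with parameter $\gamma\,\sigma_t(O)^2$.

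## 3. A spectral algorithm

We call a vector $x\in\mathbb R^d$ a *probe*. For any probes, the quantity

$$f(x_1,\dots,x_n)=\sum_Tf_T(x_1,\dots,x_n)=\mathbb E\Big[\mathbf 1\{|w|=n\}\prod_{i=1}^nx_i(w_i)\Big]\tag{1}$$

can be estimated from sentences. Probes may have negative entries, so they can make unwanted trees cancel. We first explain the ideal case in which $f$ is known exactly.

There are three trees on three positions, so

$$f(x,y,z)=a(z)X_1(x,y)+b(x)X_1(y,z)+c(y)X_2(x,z).\tag{2}$$

Without the last term, the slices $f(\cdot,y,\cdot)$ would have rank at most $2k$. Discontinuity destroys this property. However, $f$ still vanishes on $\ker b\times\ker c\times\ker a$, so it has small slice rank [17]. Computing slice rank is NP-hard [18], but a constant-factor loss in codimension is harmless here.

**Lemma 1 (Shrinking).** Let $F$ be a trilinear form on $\mathbb R^d$ with $\|F\|_F\le1$, and let $0<\eta<1$. Suppose its restriction to some product of three subspaces, each of codimension at most $k$, has Frobenius norm at most $\eta$. Then $O(1+\log(1/\eta))$ singular value decompositions produce subspaces $N_1,N_2,N_3$ of codimension at most $30k$ such that $|F(x,y,z)|\le2\sqrt\eta$ for all unit $x\in N_1$, $y\in N_2$, $z\in N_3$.

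The proof adapts the scaling iterations of [19, 20]. By (I2), the resulting subspaces lie in the kernels of $b$, $c$ and $a$, up to a small error. This separates the three terms of (2).

Every tree has a *pair node*, meaning a node with two leaf children. Once the pair rules are known, we can adjust the probes so that only one or two chosen pair nodes have nonzero value. With one such node, only chains of attachments survive. With two, each surviving tree has at most one branching rule. We then use the known attachments to cancel all but one of the trees that contain an unknown rule.

**Algorithm 1**

*Input:* $M$ sentences, $k$, $\varphi$ and $\delta$. *Output:* a weighted grammar.

Replace $f$ throughout by its empirical version $\hat f$, and put $\eta=\sqrt{2/(M\delta)}$.

1. **Pair step.** Apply Lemma 1 to (2) and estimate $a,b,c$. Put $H=\ker\hat b\cap\ker\hat c$ and $H_0=H\cap\ker\hat a$. Estimate the pair rules on $H\times\mathbb R^d$ and $\mathbb R^d\times H_0$ (Appendix B.2).
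2. **Attachment step.** Estimate the attachments on $H$, starting with those that fit in the shortest sentences (Appendix C.2).
3. **Branching step.** Estimate the branching rules (Appendix C.3).
4. **Completion step.** Extend all estimates to $\mathbb R^d$ (Appendix C.4).

## 4. Theoretical results

Put $\Gamma=d/(\gamma\delta)$. A quantity is *bounded* if its norm is at most $\Gamma^C$. We write $u\approx v$ if $\|u-v\|\le\Gamma^C\sqrt\eta$. A rule is *known* on a subspace if the algorithm holds an estimate that is $\approx$ the rule there. All estimates refer to one common change of basis, with $G_p$ and $G_p^{-1}$ bounded.

Assume (I1), (I2) and $M\ge\Gamma^C$. The next four lemmas hold together with probability at least $1-\delta$.

**Lemma 2.** After the pair step, $a,b,c$ and the root pair rule are known. The rules $X_1,X_2$ are known on $H\times\mathbb R^d$ and on $\mathbb R^d\times H_0$.

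**Lemma 3.** After the attachment step, all attachments are known on $H$.

**Lemma 4.** After the branching step, all branching rules are known.

**Lemma 5.** After the completion step, all rules are known everywhere.

Our main result follows. Let $\hat P(w,T)$ be the weight that the output grammar gives to $(w,T)$.

**Theorem 1.** Fix $\varphi\ge2$ and suppose (I1) and (I2) hold. Let $\epsilon,\delta\in(0,1/2)$ and $\Lambda\ge2$. Given $M\ge(d/(\gamma\delta))^C(\Lambda/\epsilon)^4$ sentences, Algorithm 1 runs in time polynomial in $M$ and $d$. With probability at least $1-\delta$,

$$\sum_{|w|\le\Lambda}\ \sum_T\big|\hat P(w,T)-P(w,T)\big|\le\epsilon.$$

Combining this with Proposition 2 removes the rank conditions.

**Corollary 1.** Let $d\ge200\varphi^2k$. For a $\rho$-perturbation of any grammar, the guarantee of Theorem 1 is attained with time and sample size polynomial in $d,\Lambda,1/\rho,1/\epsilon$ and $1/\delta$.

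**Remark 2.** If the mean sentence length is $\bar n<\infty$, take $\Lambda=\lceil\bar n/\epsilon\rceil$ and set $\hat P=0$ on longer sentences. By Markov's inequality, the error over all lengths is then at most $2\epsilon$. Theorem 1 also applies to parsing. For any loss with values in $[0,1]$, a parser that is optimal for $\hat P$ has excess risk at most $2\epsilon$ on sentences of length at most $\Lambda$.

A change of basis mixes the labels. To undo it we use a separability condition, in the spirit of [10, 21].

- **(I3)** Each nonterminal has a rule of probability at least $\gamma$ whose shape and right side are used by no other nonterminal. This rule is a pair rule if the fan-out is at most two, and an opening otherwise.

**Corollary 2.** If (I3) also holds and $\gamma$ is given, then after polynomial-time postprocessing Theorem 1 holds for labeled trees, up to a renaming of the nonterminals.

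## 5. Discussions

Hidden discontinuous structure can be learned in polynomial time from short sentences, under rank conditions, at every fixed fan-out. The result has several limits.

- The conditions require rich lexical rules and exclude many sparse, hand-written grammars. Our class therefore does not contain that of [14].
- The method relies on short sentences, and the exponent of the polynomial grows with $\varphi$. We have run no experiments and make no claim about practical sample sizes.
- As with other spectral methods [6, 7], the output may have negative weights.

It remains open whether perturbed grammars can be learned efficiently when the nonterminals greatly outnumber the words.

## References

1. S. Shieber, Evidence against the context-freeness of natural language, *Linguistics and Philosophy* 8 (1985).
2. K. Vijay-Shanker, D. Weir, A. Joshi, Characterizing structural descriptions produced by various grammatical formalisms, ACL 1987.
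3. H. Seki, T. Matsumura, M. Fujii, T. Kasami, On multiple context-free grammars, *Theoretical Computer Science* 88 (1991).
4. M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie, On the learnability of discrete distributions, STOC 1994.
5. E. Mossel, S. Roch, Learning nonsingular phylogenies and hidden Markov models, STOC 2005.
6. D. Hsu, S. Kakade, T. Zhang, A spectral algorithm for learning hidden Markov models, COLT 2009.
7. S. Cohen, K. Stratos, M. Collins, D. Foster, L. Ungar, Spectral learning of latent-variable PCFGs: algorithms and sample complexity, *JMLR* 15 (2014).
8. D. Hsu, S. Kakade, P. Liang, Identifiability and unmixing of latent parse trees, NIPS 2012.
9. R. Bailly, X. Carreras, F. Luque, A. Quattoni, Unsupervised spectral learning of WCFG as low-rank matrix completion, EMNLP 2013.
10. A. Clark, N. Fijalkow, Consistent unsupervised estimators for anchored PCFGs, *TACL* 8 (2020).
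11. J. Parley, F. Cagnetta, M. Wyart, Deep networks learn to parse uniform-depth context-free languages from local statistics, arXiv:2602.06065.
12. R. Yoshinaka, Efficient learning of multiple context-free languages with multidimensional substitutability from positive data, *Theoretical Computer Science* 412 (2011).
13. T. Kuriyama, The value of finite observation in positive-data learning of multiple context-free languages, arXiv:2605.11644.
14. A. Clark, Strong learning of some probabilistic multiple context-free grammars, Mathematics of Language 2021.
15. S. Yang, R. Levy, Y. Kim, Unsupervised discontinuous constituency parsing with mildly context-sensitive grammars, ACL 2023.
16. D. Spielman, S.-H. Teng, Smoothed analysis of algorithms, *JACM* 51 (2004).
17. J. Blasiak, T. Church, H. Cohn, J. Grochow, E. Naslund, W. Sawin, C. Umans, On cap sets and the group-theoretic approach to matrix multiplication, *Discrete Analysis* (2017).
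18. M. Bläser, C. Ikenmeyer, V. Lysikov, A. Pandey, F.-O. Schreyer, On the orbit closure containment problem and slice rank of tensors, SODA 2021.
19. P. Bürgisser, A. Garg, R. Oliveira, M. Walter, A. Wigderson, Alternating minimization, scaling algorithms, and the null-cone problem from invariant theory, ITCS 2018.
20. C. Franks, T. Soma, M. Goemans, Shrunk subspaces via operator Sinkhorn iteration, SODA 2023.
21. S. Arora, R. Ge, R. Kannan, A. Moitra, Computing a nonnegative matrix factorization – provably, STOC 2012.
22. N. Gillis, S. Vavasis, Fast and robust recursive algorithms for separable nonnegative matrix factorization, *IEEE TPAMI* 36 (2014).

## Appendix A. Basic properties

### A.1 Propagation of errors

The expected squared error of the empirical sentence frequencies, summed over all sentences, is at most $1/M$. By Markov's inequality, with probability at least $1-\delta/2$ we have $\|\hat f-f\|_F\le\eta$ at every length. We condition on this event. Then $\hat f\approx f$ on all bounded probes, however they are chosen.

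We use three facts without further comment.

1. On at most $3\varphi$ positions there are at most $C$ trees, each with at most $C$ nodes. So replacing bounded rules, probes or node values by $\approx$ ones changes every value by $\approx0$.
2. Suppose $A$ has a bounded right inverse and $\hat A\approx A$. Then $\hat A$ has one too, by Weyl's inequality and $M\ge\Gamma^C$. For bounded $\xi$, the least-norm solution of $\hat Ax=\xi$ is bounded and satisfies $Ax\approx\xi$.
3. A change of basis with bounded $G_p^{\pm1}$ preserves ranks. It therefore preserves (I1) and (I2), with $\Gamma^{-C}$ in place of $\gamma$.

Subspaces such as $H$ are exact kernels of estimated maps. The true maps are $\approx0$ on them, and we never need them to be close to the true kernels. A linear or bilinear map is estimated by evaluating it on orthonormal bases.

The algorithm has at most $C$ rounds. Each round computes polynomially many quantities in parallel, each by at most $C$ successive operations of the above kinds. Hence the exponents in "bounded" and "$\approx$" depend only on $\varphi$.

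### A.2 Random probes

The algorithm makes at most $d^{C_0}$ fresh Gaussian draws, where $C_0$ depends only on $\varphi$. Each claim about a draw is allowed conditional failure probability $\delta/(2d^{C_0})$, so together they fail with probability at most $\delta/2$. For example, a Gaussian $k\times k$ matrix is bounded and has a bounded inverse, because the distance from each row to the span of the others is the absolute value of a standard Gaussian.

**Lemma 6.** Let $x\mapsto Q(x)$ be a bounded linear map from a space of dimension at most $2d$ to matrices with $k$ columns. Suppose that for every unit $\lambda$, the map $x\mapsto Q(x)\lambda$ has $2k$ singular values at least $\beta=\Gamma^{-C}$. Then, for Gaussian $x$, the matrix $Q(x)$ has a bounded left inverse.

*Proof.* Choose a bounded $r\ge1$ such that $\|Q(x)\|\le r$, except with half the allowed probability. For a fixed unit $\lambda$ and $0<t<1$, we have $\Pr(\|Q(x)\lambda\|\le2t)\le(2t/\beta)^{2k}$. The unit sphere has a $(t/r)$-net of size at most $(3r/t)^k$. Thus

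$$\Pr\big(\sigma_k(Q(x))\le t,\ \|Q(x)\|\le r\big)\le(12rt/\beta^2)^k.$$

Take $t=\Gamma^{-C}$ with a large enough exponent. ∎

**Lemma 7.** Suppose $N$ has codimension at most $40\varphi^2k$ and $X_h$ is known on $N\times N$. For any bounded $\xi$, we can compute bounded $u,u'\in N$ with $X_h(u,u')\approx\xi$.

*Proof.* We have $R\ge80\varphi^2k+2k$. By (I2) and interlacing, for every unit $\lambda$ the restriction of $\lambda^\top X_h$ to $N\times N$ has $2k$ singular values at least $\Gamma^{-C}$. Draw a Gaussian $u\in N$. By Lemma 6, applied to the transpose, $X_h(u,\cdot):N\to\mathbb R^k$ has a bounded right inverse. Solve for $u'$. ∎

## Appendix B. Sentences of three words

### B.1 Proof of Lemma 1

We maintain invertible contractions $P_1,P_2,P_3$, initially the identity. Let $F_j(x,y,z)=F(P_1x,P_2y,P_3z)$ after $j$ steps. In each step, choose the mode $i$ whose flattening has the largest sum of its top $k$ squared singular values. Let $\Pi$ project onto the corresponding singular vectors, and replace $P_i$ by $P_i(I-\Pi/2)$.

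Let $K_1,K_2,K_3$ be the subspaces in the hypothesis. Since the $P_i$ are contractions, the restriction of $F_j$ to $\prod_iP_i^{-1}K_i$ has norm at most $\eta$. Let $\Pi_i$ project mode $i$ onto $(P_i^{-1}K_i)^\perp$, which has dimension at most $k$. Then

$$\|F_j\|_F^2\le\eta^2+\sum_{i=1}^3\|\Pi_iF_j\|_F^2.$$

So the chosen projection captures squared norm at least $(\|F_j\|_F^2-\eta^2)/3$, and the step removes three quarters of what it captures. Hence

$$\|F_{j+1}\|_F^2-\eta^2\le\tfrac34\big(\|F_j\|_F^2-\eta^2\big).$$

Take $J=\lceil5\log_2(1/\eta)\rceil$ steps. Since $(3/4)^5<1/4$, we get $\|F_J\|_F\le\sqrt2\,\eta$.

Each $P_i$ is a contraction with determinant at least $2^{-kJ}$. So at most $30k$ of its singular values are below $2^{-J/30}$. Let $N_i$ be spanned by the left singular vectors of the remaining ones. A unit vector of $N_i$ is the image under $P_i$ of a vector of norm at most $2^{J/30}$. On such vectors, $|F|\le\sqrt2\,\eta\,2^{J/10}\le2\sqrt\eta$. ∎

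### B.2 Proof of Lemma 2

The root pair rule is $f(x,y)$ itself.

Apply Lemma 1 to $\hat f$ at length three. Then $|f|\le3\sqrt\eta$ on unit vectors of $N_1\times N_2\times N_3$. Fix a unit $z\in N_3$. On $(N_1\cap\ker b)\times(N_2\cap\ker c)$, equation (2) reads $f(\cdot,\cdot,z)=a(z)X_1$. Both factors have codimension at most $31k$, and $R>62k$. So (I2) gives $\gamma\|a(z)\|\le3\sqrt\eta$. The same argument applies to $b$ and $c$. Hence $a,b,c\approx0$ on $N_*=N_1\cap N_2\cap N_3$, which has codimension at most $90k\le40\varphi^2k$.

Draw Gaussian probes $z_1,\dots,z_k$. Let $G_1$ have rows $a(z_i)$ and let $G_2$ have rows $c(z_i)$. By (I1), both are bounded and have bounded inverses. We use them as the changes of basis at fan-outs one and two. Then, for $x,y\in N_*$,

$$X_1(x,y)_i\approx f(x,y,z_i),\qquad X_2(x,y)_i\approx f(x,z_i,y).$$

By Lemma 7, choose $x,y\in N_*$ with $X_1(x,y)\approx e_i$. Then $f(x,y,\cdot)$ and $f(\cdot,x,y)$ give the $i$-th coordinates of $a$ and $b$. Choosing $X_2(x,y)\approx e_i$ instead, $f(x,\cdot,y)$ gives that of $c$.

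By (I1), there are bounded probes $\alpha_i,\beta_i,\chi_i$ on which $(\hat a,\hat b,\hat c)$ equals $(e_i^\top,0,0)$, $(0,e_i^\top,0)$ and $(0,0,e_i^\top)$, respectively. Note that $\alpha_i\in H$. By (2),

$$f(x,y,\alpha_i)\approx X_1(x,y)_i+b(x)X_1(y,\alpha_i)+c(y)X_2(x,\alpha_i),\tag{3}$$

$$f(\beta_i,x,y)\approx X_1(x,y)_i+a(y)X_1(\beta_i,x)+c(x)X_2(\beta_i,y),\tag{4}$$

$$f(x,\chi_i,y)\approx X_2(x,y)_i+a(y)X_1(x,\chi_i)+b(x)X_1(\chi_i,y).\tag{5}$$

Equation (3) gives $X_1$ on $H\times H$, and then on $\mathbb R^d\times H$. Equation (4) now gives $X_1$ on $H\times\mathbb R^d$. Finally, (5) gives $X_2$ on $H\times\mathbb R^d$ and on $\mathbb R^d\times H_0$. ∎

## Appendix C. Isolating one rule

### C.1 Construction of the probes

The *pair value* of positions $i<j$ is $X_1(x_i,x_j)$ if $j=i+1$, and $X_2(x_i,x_j)$ otherwise.

**Lemma 8 (Resetting).** Take at most $3\varphi$ bounded probes and a subspace $N\subseteq H_0$ of codimension at most $4\varphi^2k$ in $\mathbb R^d$. Let $E$ be a set of pairs of positions whose pair values are known, each with a bounded target. We can compute bounded $u_{ij},u_{ji}\in N$ for $\{i,j\}\in E$ with the following property. For all signs $\varepsilon_{ij}=\varepsilon_{ji}$, the probes

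$$\tilde x_i=x_i+\sum_{j:\{i,j\}\in E}\varepsilon_{ij}u_{ij}$$

have pair values $\approx$ the targets on $E$, and $\approx$ the original values off $E$.

*Proof.* Process the pairs $i<j$ of $E$ in turn. Restrict $N$ to the common kernel of $\hat X_h(u,\cdot)$ and $\hat X_h(\cdot,u)$, where $h=1,2$ and $u$ ranges over the original probes and the vectors chosen for earlier pairs. These maps are known on $N$ by Lemma 2. There are at most $9\varphi^2$ such vectors $u$, so the codimension stays at most $40\varphi^2k$.

By Lemma 7, choose $u_{ij},u_{ji}$ in this subspace so that their pair value is $\approx$ the target minus the original value. Now expand the pair value of $\tilde x_i,\tilde x_j$. All terms are $\approx0$ except the original one and, if $\{i,j\}\in E$, the term in $(u_{ij},u_{ji})$. The latter has coefficient $\varepsilon_{ij}^2=1$. ∎

**Tight nodes.** Consider a shape whose parent has fan-out $q$. Give a leaf child the size $1$, and a nonterminal child of fan-out $p$ the size $\max(p,2)$. The *length* of the shape is the sum of the two sizes plus $q-1$. It is at most $3\varphi-1$.

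A node contained in $[n]$ has a shape of length at most $n$. We call the node *tight* if equality holds. Every shape of length $n$ has a tight placement in $[n]$. A tight node has two properties.

- Each nonterminal child is *minimal*: it consists of two adjacent positions, or of at least two positions no two of which are adjacent.
- The rest of $[n]$ consists of $q-1$ *gap positions*, one in each gap of the node.

Hence any attachment within a child of a tight node is an opening, and any attachment between the node and $[n]$ is a closing.

**Control values.** Suppose some openings and closings are known on $H$. Fix bounded $k\times2$ matrices $[v_1,v_2]$ and $[s_1,s_2]$ with bounded left inverses. The *control values* of a probe $x$ are $L_\pi(x)v_j$ for the known openings and $s_j^\top L_\pi(x)$ for the known closings.

Consider the map that sends $x$ to $a(x),b(x),c(x)$ and its control values. Its adjoint is given by the forms in (I1), with matrices $Z_\pi$ of rank at most two. So the map has a bounded right inverse, and this remains true when $b,c$ are replaced by $\hat b,\hat c$. We can therefore compute a bounded $x\in H$ with any prescribed bounded $a(x)$ and control values. Below, all such values are set to zero unless stated otherwise.

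Let $N$ be the subspace of $H_0$ on which the estimated control values vanish. There are $\varphi^2-1$ openings and closings, so $N$ has codimension at most $(2\varphi^2+1)k$. Resetting within $N$ does not disturb $a$ or the control values.

**Generators.** Let $I$ be minimal, let $v^\circ\in\{v_1,v_2\}$, and let $v$ be bounded. A $(v^\circ,v)$-*generator* on $I$ is defined as follows. Choose two positions of $I$ as the *seed*, and order the others as $i_3,\dots,i_{|I|}$.

- If $|I|=2$, the seed has target pair value $v$. Otherwise its target is $v^\circ$.
- Let $\pi_r$ be the opening that adds $i_r$ to the preceding positions. Prescribe $L_{\pi_r}(x_{i_r})v^\circ=v^\circ$ for $r<|I|$, and $L_{\pi_r}(x_{i_r})v^\circ=v$ for $r=|I|$.

**Selectors.** Take a node with gap positions $g_2,\dots,g_q$, and append a position $n+1$. Let $s^\circ\in\{s_1,s_2\}$ and let $s$ be bounded. An $(s^\circ,s)$-*selector* is defined as follows.

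- If $q=1$, prescribe $a(x_{n+1})=s^\top$. Otherwise prescribe $a(x_{n+1})=s^{\circ\top}$.
- Let $\tau_r$ be the closing that adds $g_r$ to $[n]\setminus\{g_2,\dots,g_r\}$. Prescribe $s^{\circ\top}L_{\tau_r}(x_{g_r})=s^{\circ\top}$ for $r<q$, and $s^{\circ\top}L_{\tau_r}(x_{g_r})=s^\top$ for $r=q$.

Unless stated otherwise, we then reset the seeds to their targets and all other pair values to zero.

**Lemma 9.**

(a) Let $I'$ be minimal and contain the seed, and suppose $|I'|\le|I|$ or $v=v^\circ$. Consider a subtree on $I'$ built from the seed by known openings. Its value is $\approx0$ unless it adds an initial segment of $i_3,i_4,\dots$ in this order. If it adds all of them, its value is $\approx v$.

(b) Consider a path that descends from the root through the attachment of position $n+1$ and then through $r-1$ known closings. Suppose $r\le q$ or $s=s^\circ$. The product of its matrices is $\approx0$ unless it removes an initial segment of $g_2,g_3,\dots$ in this order. If it removes all of them, the product is $\approx s^\top$.

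*Proof.* For (a), use induction from the seed. Before the step into fan-out $r$, the value is $\approx v^\circ$ or $\approx0$. The only probe with a nonzero control value on $v^\circ$ for an opening into fan-out $r$ is the one at $i_r$. If $r>|I|$, there is no such probe. Part (b) follows by the same induction from the root. ∎

### C.2 Proof of Lemma 3

We treat the non-root attachments by increasing length $n\ge3$. If $n=2p+1\ge5$, they are the openings from fan-out $p$ to $p+1$ and the closings from $p+1$ to $p$. We treat these openings before the closings.

All sentences below have $n+1$ probes in $H$ and one seed. A tree whose value is not $\approx0$ has the seed as its only pair node, so it has no branching rule. Since $b,c\approx0$ on $H$, its root attaches position $n+1$. All its other nodes lie in $[n]$, apart from the leaf $n+1$. We subtract from $\hat f$ the trees whose rules are all known, and call the result the *residual*.

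Take $v_j=s_j=e_j$ for $j=1,2$. Any bounded $y\in H$ splits as $y_1+y_2$, where $y_j$ is bounded and has control values $\approx0$ on $e_j$. Indeed, give $y_1$ zero control values on $e_1$ and those of $y$ on $e_2$, and put $y_2=y-y_1$. By linearity it suffices to treat such probes. So fix $j$, assume that $y$ has zero control values on $e_j$, and put $v^\circ=s^\circ=e_j$. The vectors $v$ and $s$ range over the standard basis.

**Case 1: $n=3$, $n$ even, or a closing with $n=2p+1\ge5$.** In each of these situations, all unknown shapes of length $n$ have the same size $m$ of the nonterminal child and the same parent fan-out $q$. The respective values of $(m,q)$ are $(2,1)$, $(n/2,n/2)$ and $(p+1,p)$. The openings inside a minimal set of size $m$ are already known, and so are the closings from fan-out at most $q$.

Place the target shape $\pi$ tightly, with children $I$ and $\{i\}$. Put a generator on $I$, the probe $y$ at $i$, and a selector on the gap positions.

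A tree in the residual has an unknown rule at a tight node. The nonterminal child of this node has size $m$, and the node has $q-1$ gap positions. By Lemma 9, the tree has value $\approx0$ unless this child is $I$, the gap positions are the chosen ones, and both are attached in the prescribed order. The residual is therefore $\approx s^\top L_\pi(\tilde y)v$. Averaging over all the signs in Lemma 8 gives $s^\top L_\pi(y)v$.

**Case 2: an opening with $n=2p+1\ge5$.** In the tight placement of $\pi$, the parent $I\cup\{i\}$ is the set of odd positions. Let $\tau$ be the closing that adds position 2 to this set. It is still unknown and does not depend on $\pi$. Put a generator on $I$, the probe $y$ at $i$, a probe $z\in N$ at position 2, and a selector on $4,6,\dots,2p$.

The only subset of $[n]$ of fan-out $p+1$ is the set of odd positions. So the residual consists of the trees that have this set as a node. Apply Lemma 9(a) to its nonterminal child, and Lemma 9(b) to the path above its parent. The residual is then

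$$\approx s^\top L_\tau(\tilde z)L_\pi(\tilde y)v.\tag{6}$$

Draw Gaussian $z_1,z_2\in N$, once for this length, and let $W$ be the $2k\times k$ matrix obtained by stacking $L_\tau(z_1)$ and $L_\tau(z_2)$. For a unit $\lambda$, condition (I1) allows $L_\tau(z)\lambda$ to be prescribed together with $a,b,c$ and the control values. Hence $z\mapsto L_\tau(z)\lambda$ has a bounded right inverse on $N$. By Lemma 6, $W$ has a bounded left inverse.

The probes $\tilde y$ and $\tilde z$ share one sign, so direct averaging of (6) would leave a cross term. We remove it in two passes, for each fixed $\pi$ and $v$.

*First pass.* Let $N'\subseteq N$ consist of the probes $y$ whose estimated pair values with $z_1$ and $z_2$ vanish, for the positions $i$ and $2$. For $y\in N'$ and $z\in\{z_1,z_2\}$, omit the pair $\{i,2\}$ from the resetting. Then $\tilde y$ and $\tilde z$ depend on disjoint sets of signs. Averaging (6) estimates the map $y\mapsto WL_\pi(y)v$ on $N'$. Let $N''\subseteq N'$ be the kernel of this estimate. Its codimension is at most $(2\varphi^2+5)k\le4\varphi^2k$. Since $W$ has a bounded left inverse, $L_\pi(\cdot)v\approx0$ on $N''$.

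*Second pass.* Take a general $y$ and reset all pairs within $N''$. Now $L_\pi(\tilde y)v\approx L_\pi(y)v$, so averaging (6) gives $WL_\pi(y)v$.

Thus $WL_\pi$ is known on $H$ for every opening $\pi$ of length $n$. Draw a Gaussian $k\times2k$ matrix $Q$ and put $G_{p+1}=QW$. This matrix is bounded and has a bounded inverse. No earlier estimate involves fan-out $p+1$, so we may use $G_{p+1}$ as the change of basis there. In that basis the opening is $QWL_\pi$, which is known. ∎

### C.3 Proof of Lemma 4

We treat the root shapes first and then the other shapes, each group by increasing length $n$. Place the target shape $\pi$ tightly, with children $I$ and $J$. Take $v_1=2e_1+e_i$ and $v_2=2e_2+e_j$, so that $\sigma_2([v_1,v_2])\ge2-\sqrt2$. Let $s_1=s$ and $s_2$ be distinct standard basis vectors.

Put a $(v_1,v_1)$-generator on $I$ and a $(v_2,v_2)$-generator on $J$. If $\pi$ is not a root shape, add an $(s,s)$-selector. There are two seeds, so every surviving tree has at most one branching rule. We subtract the trees whose rules are all known.

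Suppose $\pi$ is a root shape. All $n$ probes lie in $H_0$, so every surviving tree branches at the root. If that rule is unknown, the root is tight, and each of its children contains one seed. By Lemma 9(a), these children are subsets of $I$ and $J$, and hence equal to them. The residual is $\approx\mu_\pi(v_1,v_2)$.

Suppose $\pi$ is not a root shape. A surviving tree with an unknown rule attaches position $n+1$ at the root and branches at a tight node in $[n]$. By Lemma 9(a), the children of that node are subsets of $I$ and $J$. By Lemma 9(b), its gap positions are among the chosen ones. These three sets cover $[n]$, so all three inclusions are equalities. The residual is $\approx s^\top\mu_\pi(v_1,v_2)$.

As $i$ and $j$ vary, $v_1$ and $v_2$ run through bases with bounded inverses. This determines $\mu_\pi$. ∎

### C.4 Proof of Lemma 5

**Pair rules.** Let $x\in\mathbb R^d$ and $y\in H$. Use the four probes $(x,g,y,z)$, where $g\in H_0$ and $z\in H$ form an $(e_1,e_i)$-selector for the node $\{1,3\}$. The pair values of $\{1,2\}$, $\{2,3\}$, $\{2,4\}$ and $\{3,4\}$ are known by Lemma 2. Reset these four to zero.

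The remaining pairs $\{1,3\}$ and $\{1,4\}$ intersect, so a surviving tree has only one pair node. Its root cannot attach position 2 or 3, because $c\approx0$ on $H$. It cannot attach position 1, which lies in the pair node. So the root attaches position 4, the pair node is $\{1,3\}$, and $f\approx X_2(x,y)_i$.

Hence $X_2$ is known on $\mathbb R^d\times H$. Appendix B.2 gave $X_1$ on the same set. Now (3) gives $X_1$ everywhere, and (5) gives $X_2$ everywhere.

**Attachments.** Repeat Appendix C.2 with $y\in\mathbb R^d$. Keep all other probes in $H$, and reuse $z_1,z_2$ and $Q$. The pair values that involve $y$ are now known. Its control values are known by induction, so the splitting $y=y_1+y_2$ is still available.

The only new surviving trees are those that attach $y$ at the root. They use only pair rules, root attachments and attachments of probes in $H$. All of these are known, so we subtract these trees too. The residuals are then the same as before. ∎

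## Appendix D. Proof of consistency

### D.1 Proof of Theorem 1

By Lemma 5, every rule is known after a change of basis. Undo this change in the analysis, which does not alter $\hat P$. For each left side, the estimated rule weights are then within $\zeta=\Gamma^CM^{-1/4}$ of the true probabilities in $\ell_1$ norm.

Rewrite nonterminals one at a time in a fixed order, and leave complete derivations unchanged. Let $D_j$ be the $\ell_1$ distance between the true and estimated weights of the histories of $j$ steps. The true weights sum to one, and the estimated weights of one step have absolute sum at most $1+\zeta$. Hence $D_{j+1}\le(1+\zeta)D_j+\zeta$, and so $D_j\le(1+\zeta)^j-1$.

A sentence of at most $\Lambda$ words is complete after $\Lambda-1$ steps, and forgetting labels cannot increase the distance. The error is therefore at most $(1+\zeta)^{\Lambda}-1$. This is at most $\epsilon$ when $\zeta\le\epsilon/(2\Lambda)$, which the sample size ensures.

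The algorithm makes polynomially many evaluations of $\hat f$, each costing $O(M\varphi)$ operations. The rest is linear algebra in dimension polynomial in $d$. ∎

### D.2 Proof of Corollary 2

We use the following theorem of Gillis and Vavasis [22]. Let $V$ have $k$ linearly independent columns and condition number $\kappa$. Suppose we are given convex combinations of these columns, including the columns themselves, each with error at most $\nu$. If $\nu\le c_0\,\sigma_k(V)/(\sqrt k\,\kappa^2)$ for an absolute constant $c_0$, then successive projection returns the columns of $V$, in some order, with error $O(\nu\kappa^2)$.

We treat the fan-outs $p$ in increasing order. The aim is to make each $G_p$ a permutation times a positive diagonal matrix. Consider the vectors $X_p(e_w,e_{w'})$ if $p\le2$. If $p\ge3$, consider the vectors $L_\pi(e_w)e_B$, where $\pi$ is an opening into fan-out $p$. By induction, each such vector has the form $u=G_p\theta$ with $\theta\ge0$. By (I3), they include a positive multiple of each column $g_A$ of $G_p$ with norm at least $2t$, where $t=\Gamma^{-C}$.

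Keep the estimates with $\|\hat u\|\ge t$. By convex quadratic programming, find $h$ of least norm, up to a factor of two, such that $h^\top\hat u\ge\|\hat u\|$ for all of them. This $h$ is bounded, because $2\|G_p\|G_p^{-\top}\mathbf 1$ is feasible.

Then $\hat u/(h^\top\hat u)\approx u/(h^\top u)$. The right side lies in the simplex with vertices $g_A/(h^\top g_A)$, and every vertex occurs. The matrix $V$ of these vertices is bounded and has a bounded inverse. So successive projection returns $\hat V\approx V$, up to the order of the columns.

Changing basis by $\hat V^{-1}$ gives estimates of the rules in the basis $V^{-1}G_p$, which has the required form. Such a change of basis only renames nonterminals and preserves the weight of each complete labeled derivation. The bound in Appendix D.1 was proved for labeled derivations, so the claim follows. ∎

## Appendix E. Proofs for the model

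### E.1 Proof of Proposition 1

Algorithm 1 uses only the frequencies of sentences of at most $3\varphi$ words. Its output therefore has the same law under both grammars. With $\delta=1/3$, Theorem 1 shows that some output is within $\epsilon$ of both, up to length $\Lambda$. Since $\epsilon$ and $\Lambda$ are arbitrary, the two joint laws agree. ∎

### E.2 Proof of Proposition 2

Renormalization divides the weights of each left side by a number in $[1,d^C]$. This preserves ranks and costs at most a factor $d^C$ in $\gamma$. So we work with the unnormalized weights, which lie in $[0,2]$.

Each condition follows from a lower bound on $\|F(Z)\|$ over a family of unit arrays $Z$. Here $F$ is linear with values in $\mathbb R^d$, and each $Z$ has at most $d^2$ entries.

- For (I1), take $Z=(Z_\pi)$ and $F(Z)_w=\sum_\pi\langle Z_\pi,L_\pi(e_w)\rangle$. The rank-two factorizations have at most $4k(\varphi^2+2)$ parameters.
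- For (I2), take $Z=\lambda\otimes u$, where $u$ is a unit vector supported on the first $R$ words, and $F(Z)_w=\lambda^\top X_h(e_w,u)$. There are $k+R$ parameters. A lower bound for all such $u$ bounds $\sigma_R(\lambda^\top X_h)$ from below.

In both cases there are at most $d/2$ parameters, all in $[-1,1]$, and $\|F\|\le2d^{3/2}$. So for $0<t<1$, the family has a net of at most $(d^C/t)^{d/2}$ of its own points that approximates every $F(Z)$ within $t$.

Fix a unit $Z$. The coordinates of $F(Z)$ involve disjoint sets of rules, so they are independent. Some entry of $Z$ has absolute value at least $1/d$, so each coordinate has density at most $d/\rho$. Thus $\Pr(\|F(Z)\|\le2t)\le(4td/\rho)^d$. A union bound over the net gives

$$\Pr\Big(\inf_Z\|F(Z)\|\le t\Big)\le\big(d^Ct/\rho^2\big)^{d/2}.$$

For $t=\delta\rho^2/(3d^C)$, this is at most $\delta/3$. Apply the bound once for (I1), and once for each of $X_1$ and $X_2$. ∎
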